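# Optimal Convergence of Lexinvariant Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexinvariant language model must predict text without knowing which symbol is which. Huang et al. showed that, over $d$ symbols, such a model reaches average $L_1$ error $\epsilon$ with probability $1-\delta$ after $(d/\epsilon^4)\operatorname{polylog}(d,1/\epsilon,1/\delta)$ tokens. A theorem of Hutter and Muchnik lowers this to $(4\log d!+8\log(1/\delta))/\epsilon^2$. How much context is actually needed? First, we construct a new lexinvariant model for which
$$\frac{2}{\epsilon^2}\Big(\sqrt{\log d!}+\sqrt{\log(1/\delta)}\Big)^2$$
tokens always suffice. Second, we prove that this is optimal among all lexinvariant models, including the constants, as $d\to\infty$ and $\epsilon\to0$. More generally, we determine the optimal error up to a factor tending to one as $d\to\infty$, uniformly over all context lengths and all $\delta\le1/2$. One model with no tuning parameter attains it. Finally, we determine the worst-case error of the Bayesian model used in earlier work, and show that at very high confidence it needs four times the optimal context.

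## 1 Introduction

The names of the symbols in a text are a convention. A reader who does not know the convention can still see which symbols repeat, and with enough text can work out the rest. Huang et al. [1] formalized such a reader as a *lexinvariant* language model (LM), one whose probabilities do not change when the vocabulary is permuted. For any language $p$, they studied the average $p'$ of all relabelings of $p$. Their main theorem bounds its average $L_1$ prediction error over $T$ tokens by $\tilde O((d/T)^{1/4})$ with high probability.

The exponent $1/4$ can already be improved with known tools. Write
$$H=\log d!,\qquad L=\log(1/\delta).$$
Since $p'$ is a Bayesian mixture of $d!$ processes, a theorem of Hutter and Muchnik [2] bounds its error by $\sqrt{(4H+8L)/T}$ with probability $1-\delta$ (see Section 3). This is the best earlier high-probability bound we know of, and we use it as our baseline. It leaves two questions. What is the smallest error that a lexinvariant LM can guarantee? And is averaging over relabelings the way to achieve it?

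We answer both using an explicit function $\Phi$, which satisfies $\Phi(a,b)\le\sqrt{2a}+\sqrt{2b}$ with asymptotic equality near the origin. For large vocabularies, the optimal worst-case error is $(1+o(1))\,\Phi(H/T,L/T)$. The worst-case error of $p'$ is $(1+o(1))\,\Phi((H+L)/T,L/T)$. Both statements hold uniformly in $T$ and in $\delta\le1/2$, so they also cover short contexts, where the error is not small.

The optimal model is a mixture too, but each component is a geometric interpolation between a relabeling of $p$ and the mixture itself. We show that this circular definition can be solved one token at a time.

## 2 Lexinvariant Language Model

Let $\mathcal V=\{1,\dots,d\}$ with $d\ge2$. Logarithms are natural. An LM $q$ specifies a next-token distribution $q(\cdot\mid x)$ for each finite context $x$, and $q(x)$ is the product of these conditionals along $x$. We call $q$ lexinvariant if
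$$q(\pi y\mid \pi x)=q(y\mid x)$$
for all contexts $x$, tokens $y$ and permutations $\pi$ of $\mathcal V$. On contexts of positive probability this is the definition of [1]. The lexinvariant models we construct predict uniformly on contexts of probability zero.

For a language $p$, let $p^\pi(y\mid x)=p(\pi^{-1}y\mid\pi^{-1}x)$. The model of [1] is $p'(x)=\frac1{d!}\sum_\pi p^\pi(x)$. We use the same error measure as [1]. For $x_1,x_2,\dots$ drawn from $p$, put $p_t=p(\cdot\mid x_{<t})$, $q_t=q(\cdot\mid x_{<t})$, and
$$\operatorname{Err}_T(p,q)=\frac1T\sum_{t=1}^T\|p_t-q_t\|_1 .$$

### 2.1 Optimal Convergence on Language Modeling Performance

Consider a two-letter language that opens with `ab` or `ba`, equally likely, and then emits independent letters with a small bias $\gamma$ toward `a`. A lexinvariant model cannot tell the two openings apart. It needs about $1/\gamma^2$ further tokens to learn which opening letter is favored. With $d$ letters, an opening can hide $H$ nats, and the language can release them at whatever pace does the most harm.

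The following function measures that harm. Let $\operatorname{kl}(v\|s)$ be the KL divergence between Bernoulli distributions with means $v$ and $s$. For $a,b\ge0$, define
$$\Phi(a,b)=2\max\big\{u-s:\ s,v,u\in[0,1],\ \operatorname{kl}(v\|s)\le a,\ \operatorname{kl}(v\|u)\le b\big\}.$$
Lemma A.3 shows that
$$\sqrt{1-e^{-2a}}+\sqrt{1-e^{-2b}}\ \le\ \Phi(a,b)\ \le\ \sqrt{2a}+\sqrt{2b}. \tag{1}$$

**Theorem 2.1.** *Let $p$ be any language over $d\ge2$ symbols. There is a lexinvariant LM $p^\star$, depending only on $p$, such that the following hold for every $T\ge1$ and $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$,*
$$\operatorname{Err}_T(p,p^\star)\le\Big(1+8\sqrt{\tfrac{1+\log d}{d}}\Big)\,\Phi\Big(\frac HT,\frac LT\Big).$$

*(b) There is a lexinvariant LM $q$, depending also on $T$ and $\delta$, such that with probability at least $1-\delta$,*
$$\operatorname{Err}_T(p,q)\le\Phi\Big(\frac HT,\frac LT\Big)\le\sqrt{\frac{2\log d!}{T}}+\sqrt{\frac{2\log(1/\delta)}{T}} .$$

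*(c) With probability at least $1-\delta$, $\ \operatorname{Err}_T(p,p')\le\Phi\big(\frac{H+L}T,\frac LT\big)$.*

Each of these bounds is asymptotically exact.

**Theorem 2.2.** *There is an absolute constant $d_0$ such that the following hold for all $d\ge d_0$, $T\ge1$ and $\delta\in(0,1/2]$, with $\eta=\log\log d/\log d$.*

*(a) There is a language $p$ for which every lexinvariant LM $q$ has, with probability greater than $\delta$,*
$$\operatorname{Err}_T(p,q)\ge(1-9\eta)\,\Phi\Big(\frac HT,\frac LT\Big).$$

*(b) There is a language $p$ for which, with probability greater than $\delta$,*
$$\operatorname{Err}_T(p,p')\ge(1-9\eta)\,\Phi\Big(\frac{H+L}T,\frac LT\Big).$$

In Theorem 2.2(a), the model $q$ may be chosen with full knowledge of $p$, $T$ and $\delta$. Thus the single model $p^\star$ is asymptotically minimax at every context length and confidence level.

The proofs are in Appendices A and B. To interpret $\Phi$, think of a set of next tokens that has probability $u$ under the language and $s$ under the model, and that occurs with frequency $v$ in the realized text. The constraint $\operatorname{kl}(v\|u)\le L/T$ says that such a text has probability roughly $\delta$ or more. The constraint $\operatorname{kl}(v\|s)\le H/T$ says that it holds too little evidence to identify the permutation.

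### 2.2 In-context Deciphering with Tilted Experts

For distributions $P,Q$ on $\mathcal V$ and an order $\alpha\in(0,1)$, define
$$C_\alpha(P,Q)=-\log\sum_yP(y)^\alpha Q(y)^{1-\alpha},\qquad R_\alpha(P,Q)=P^\alpha Q^{1-\alpha}e^{C_\alpha(P,Q)} .$$
Here $C_\alpha/(1-\alpha)$ is the Rényi divergence of order $\alpha$. The *tilted distribution* $R_\alpha$ is defined whenever $C_\alpha$ is finite.

The model $p'$ deciphers by giving each permutation a weight proportional to the likelihood of the text under $p^\pi$. An unlucky stretch of text can push the weight of the true permutation far down, and the model keeps making errors while that weight recovers. This is why $H$ becomes $H+L$ in its error.

We instead score each permutation by its tilted prediction $R_\alpha(p^\pi_t,q_t)$, where $q_t$ is the model's own prediction. Smaller orders move the weights more cautiously, and suit higher confidence levels.

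### 2.3 Constructing an Optimal Lexinvariant Language Model

Take finitely many experts. Expert $i$ has an LM $p^i$, an order $\alpha_i\in(0,1)$ and a prior weight $\mu_i>0$, with $\sum_i\mu_i=1$. We define $q$ and auxiliary LMs $r^i$ by induction on the context length, maintaining
$$q(x)=\sum_i\mu_i\,r^i(x). \tag{2}$$

At a context $x$ with $q(x)>0$, put $w_i=\mu_ir^i(x)/q(x)$ and $P_i=p^i(\cdot\mid x)$. Let $S$ be the union of the supports of those $P_i$ with $w_i>0$. We take $q(\cdot\mid x)$ to be the distribution $Q$ on $S$ that minimizes
$$F(Q)=\sum_{i:\,w_i>0}\frac{w_i}{1-\alpha_i}\,C_{\alpha_i}(P_i,Q). \tag{3}$$
We set $r^i(\cdot\mid x)=R_{\alpha_i}(P_i,Q)$ when $w_i>0$. All conditionals not yet specified are uniform. Lemma A.1 shows that the minimizer is unique and that (2) is preserved.

The model $p^\star$ uses the experts $(p^\pi,\alpha)$ with a uniform prior, where $\pi$ ranges over all permutations and $\alpha$ over $\{\frac1{2d},\frac2{2d},\dots,\frac{2d-1}{2d}\}$. The model in Theorem 2.1(b) uses all permutations and a single order.

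Both models are lexinvariant. Applying a permutation $\varphi$ to the context sends expert $(p^\pi,\alpha)$ to $(p^{\varphi\pi},\alpha)$, which has the same prior weight. By induction, the weights and the objective (3) are relabeled accordingly. Since the minimizer is unique, it is relabeled by $\varphi$ too.

## 3 Comparison of Context Lengths

Let $T_{\rm opt}(d,\epsilon,\delta)$ be the least $T_0$ such that every language $p$ has a lexinvariant $q$ with $\Pr[\operatorname{Err}_T(p,q)\le\epsilon]\ge1-\delta$ for each $T\ge T_0$. Define $T_{\rm Bayes}$ in the same way with $q=p'$.

**Corollary 3.1.** *As $d\to\infty$ and $\epsilon\to0$, uniformly in $\delta\in(0,1/2]$,*
$$T_{\rm opt}\sim\frac{2(\sqrt H+\sqrt L)^2}{\epsilon^2},\qquad T_{\rm Bayes}\sim\frac{2(\sqrt{H+L}+\sqrt L)^2}{\epsilon^2}.$$

*Proof.* The upper bounds follow from Theorem 2.1(a), (c) and (1). For the lower bounds, fix $\gamma\in(0,1)$ and let $T$ be the integer part of $1-\gamma$ times the claimed value. Both arguments of $\Phi$ are then $O(\epsilon^2)$, so (1) gives $\Phi=(1+o(1))\epsilon/\sqrt{1-\gamma}$. The error forced by Theorem 2.2 therefore eventually exceeds $\epsilon$. ∎

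For comparison, Hutter and Muchnik [2] (see also [3, Theorem 2]) consider a Bayesian mixture that gives prior weight $\mu$ to the true process. They show that its cumulative squared Hellinger error is at most $\log(1/\mu)+2L$ with probability at least $1-\delta$. Since $\|P-Q\|_1^2\le4\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, Cauchy–Schwarz gives the second row below.

| Guarantee | Sufficient value of $\epsilon^2T$ | $L\ll H$ | $L=H$ | $L\gg H$ |
|---|---|---|---|---|
| Huang et al. [1] | $d\,\epsilon^{-2}\operatorname{polylog}(d,1/\epsilon,1/\delta)$ | | | |
| From [2] | $4H+8L$ | $4H$ | $12H$ | $8L$ |
| Sharp bound for $p'$ | $2(\sqrt{H+L}+\sqrt L)^2$ | $2H$ | $11.66H$ | $8L$ |
| Optimal model | $2(\sqrt H+\sqrt L)^2$ | $2H$ | $8H$ | $2L$ |

The last row improves on the second for every $d$ and $\delta$, by a factor between $4/3$ and $4$. For fixed $\delta$ and large $d$ the factor tends to $2$, and $p'$ is itself asymptotically optimal. The two models separate once $L$ is comparable to $H$.

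## 4 Related Work

### 4.1 Bayesian Sequence Prediction

The model $p'$ and the view of permutations as experts come from [1]. Solomonoff [4] bounded the expected cumulative error of a Bayesian mixture. High-probability bounds are due to Hutter and Muchnik [2] for Hellinger distance and to Lattimore, Hutter and Sunehag [3] for KL divergence. The Hellinger bound uses a normalized geometric mean of two predictions, a device that goes back to Vovk [5]. Our Theorem 2.1(c) is that argument at a general order, followed by a sharp conversion to $L_1$. Theorem 2.2(b) shows that no analysis of the Bayesian mixture could give Theorem 2.1(a) or (b).

### 4.2 Variation of Posterior Martingales

Neyman [6] bounded the expected $L_1$ variation of a $T$-step martingale of distributions on $N$ points by $\sqrt{2T\log N}$. In our setting this gives $\mathbb E\operatorname{Err}_T(p,p')\le\sqrt{2H/T}$, so the first term of Theorem 2.1(b) was known as an upper bound in expectation. Neyman proved his bound tight up to a constant factor by concatenating independent blocks. We borrow the concatenation, using it to obtain concentration. Our lower bound is asymptotically exact, includes the confidence level, and holds for every lexinvariant predictor.

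### 4.3 Augustin Means and Channel Coding

For a single order, the minimizer of (3) is the Augustin mean, whose uniqueness and fixed-point property are known [7, 8]. Lemma A.1 gives the short extension to mixed orders. We have not seen this mean used as a sequential predictor with a guarantee like Lemma A.2.

The form of $\Phi$ parallels the sphere-packing exponent [9], and our change of measure follows Haroutunian's auxiliary-channel method [10]. Splitting hypotheses into groups of equal posterior weight is an idea from feedback coding [11]. The identity for $C_\alpha$ in Lemma A.4 is standard [12], and $\Phi(\cdot,0)$ is the inverse of the tight Pinsker bound studied in [13].

### 4.4 High-probability Online Learning

Van der Hoeven, Zhivotovskiy and Cesa-Bianchi [14] score each expert at the arithmetic midpoint between its prediction and the learner's. This is the closest algorithmic idea to ours. They obtain high-probability excess risk bounds for i.i.d. data and bounded loss differences. We use geometric interpolation and a fixed point, which gives exact constants for arbitrary processes. Placing a prior on a tuning parameter is also a familiar technique; see [15].

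## 5 Conclusion

We have determined the worst-case cost of lexinvariance to first order, at every context length and every $\delta\le1/2$, both for the best model and for the Bayesian one. The results are information-theoretic. Like $p'$, our model sums over all permutations, and we make no claim of computational efficiency. The upper bounds hold for every vocabulary size, whereas the matching lower bounds are asymptotic in $d$ and use specially designed languages.

## References

[1] Q. Huang, E. Zelikman, S. L. Chen, Y. Wu, G. Valiant, and P. Liang. Lexinvariant language models. arXiv:2305.16349, 2023.

[2] M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, 2007. arXiv:0708.2319.

[3] T. Lattimore, M. Hutter, and P. Sunehag. Concentration and confidence for discrete Bayesian sequence predictors. arXiv:1307.0127, 2013.

[4] R. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Trans. Inf. Theory*, 1978.

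[5] V. Vovk. On a randomness criterion. *Soviet Mathematics Doklady*, 1987.

[6] A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. arXiv:1208.3164, 2012.

[7] U. Augustin. *Noisy Channels*. Habilitation thesis, Universität Erlangen-Nürnberg, 1978.

[8] B. Nakiboğlu. The Augustin capacity and center. arXiv:1803.07937, 2018.

[9] C. Shannon, R. Gallager, and E. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels. I. *Information and Control*, 1967.

[10] E. Haroutunian. Estimates of the error exponent for the semi-continuous memoryless channel. *Problemy Peredachi Informatsii*, 1968.

[11] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 1963.

[12] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.

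[13] A. Fedotov, P. Harremoës, and F. Topsøe. Refinements of Pinsker's inequality. *IEEE Trans. Inf. Theory*, 2003.

[14] D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588, 2023.

[15] W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

## Appendix A. Convergence Proof

We first prove the theorem and then the lemmas it uses. Lemma A.2 controls the cumulative value of $C_\alpha$, and Lemma A.4 converts that control into an $L_1$ bound.

**Proof of Theorem 2.1.** Put $a=H/T$ and $b=L/T$.

*Part (b).* Take the order $\alpha$ that Lemma A.4 assigns to $(a,b)$. Run the construction of Section 2.3 with the $d!$ experts $(p^\pi,\alpha)$ and a uniform prior. Lemma A.2, applied to the identity permutation, gives
$$\frac1T\sum_{t=1}^TC_\alpha(p_t,q_t)\le(1-\alpha)a+\alpha b$$
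with probability at least $1-\delta$. Lemma A.4 and (1) finish the proof.

*Part (a).* Let $\sigma=8(a+b)/d$, and take the order $\alpha$ that Lemma A.4 assigns to $(a+\sigma,b+\sigma)$. Choose a grid point $\beta$ between $\alpha$ and $1/2$ with $|\alpha-\beta|\le1/(2d)$.

The expert $(p,\beta)$ has prior weight $\mu=1/((2d-1)\,d!)$. Since $2d-1\le d^2$ and $d!\ge d^{d/2}$,
$$\frac1T\log\frac1\mu\le a':=\Big(1+\frac4d\Big)a\le3a .$$
Let $c(\gamma)=\frac1T\sum_tC_\gamma(p_t,p^\star_t)$. By Lemma A.2, with probability at least $1-\delta$ we have $c(\beta)\le(1-\beta)a'+\beta b$. We work on this event.

By Hölder's inequality, $c$ is nonnegative and concave on $(0,1)$. Hence $c(\gamma)/(1-\gamma)$ is nondecreasing and $c(\gamma)/\gamma$ is nonincreasing. If $\alpha\le\beta\le1/2$, then
$$c(\alpha)\le\frac{1-\alpha}{1-\beta}\,c(\beta)\le(1-\alpha)a'+\alpha b+\frac{\beta-\alpha}{1-\beta}\,b .$$
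If $1/2\le\beta\le\alpha$, then
$$c(\alpha)\le\frac\alpha\beta\,c(\beta)\le(1-\alpha)a'+\alpha b+\frac{\alpha-\beta}{\beta}\,a' .$$
In both cases
$$c(\alpha)\le(1-\alpha)a+\alpha b+\frac{4a}d+\frac{3a+b}d\le(1-\alpha)(a+\sigma)+\alpha(b+\sigma).$$
Lemmas A.4 and A.3(iii) now give
$$\operatorname{Err}_T(p,p^\star)\le\Phi(a+\sigma,b+\sigma)\le\Phi(a,b)+8\sqrt{(a+b)/d}. \tag{4}$$

It remains to put this in multiplicative form. If $a+b\le\log d$, then (1) and $1-e^{-x}\ge x/(1+x)$ give
$$\Phi(a,b)\ge\sqrt{1-e^{-(a+b)}}\ge\sqrt{\frac{a+b}{1+\log d}},$$
and the claim follows from (4). If $a+b>\log d$, then Lemma A.3(ii) gives $\Phi(a,b)\ge2(1-d^{-1/2})$. The claim then follows from $\operatorname{Err}_T\le2$ and $(1-d^{-1/2})^{-1}\le1+4d^{-1/2}$.

*Part (c).* Take the order $\alpha$ that Lemma A.4 assigns to $(a+b,b)$. For $x\in\mathcal V^T$ with $p(x)>0$, let $r(x)=\prod_tR_\alpha(p_t,p'_t)(x_t)$. These numbers sum to at most one. Since $p'(x)\ge e^{-H}p(x)$,
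$$r(x)=p(x)^\alpha p'(x)^{1-\alpha}e^{\sum_tC_\alpha(p_t,p'_t)}\ge p(x)\,e^{\sum_tC_\alpha(p_t,p'_t)-(1-\alpha)H}.$$
Sum over $x$ and apply Markov's inequality. With probability at least $1-\delta$,
$$\sum_tC_\alpha(p_t,p'_t)\le(1-\alpha)H+L=(1-\alpha)(H+L)+\alpha L .$$
Lemma A.4 finishes the proof. ∎

**Lemma A.1.** *The function (3) has a unique minimizer $Q$ among distributions on $S$. It is positive on $S$ and satisfies*
$$Q=\sum_{i:\,w_i>0}w_i\,R_{\alpha_i}(P_i,Q).$$
*Consequently (2) holds at every context, and $p^i(x)>0$ implies $r^i(x)>0$.*

*Proof.* Consider only indices with $w_i>0$, and let $Z_i(Q)=\sum_yP_i(y)^{\alpha_i}Q(y)^{1-\alpha_i}$. The function $F$ is continuous from the simplex to $[0,\infty]$ and finite in the interior. So it has a minimizer $Q$, and every $Z_i(Q)$ is positive.

Each $Z_i$ is concave. Two distinct distributions on $S$ differ on the support of some $P_i$, and that $Z_i$ is strictly concave on the segment between them. Since $-\log$ is convex and strictly decreasing, the minimizer is unique.

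Suppose $Q(y)=0$ for some $y\in S$. Mixing $Q$ with weight $\nu$ on $y$ changes $Z_i$ to
$$(1-\nu)^{1-\alpha_i}Z_i(Q)+P_i(y)^{\alpha_i}\nu^{1-\alpha_i}.$$
Every $Z_i$ loses at most $O(\nu)$, while some $Z_i$ gains an amount of order $\nu^{1-\alpha_i}$. So $F$ decreases for small $\nu$, a contradiction.

Thus $Q$ is interior, and the derivative
$$\frac{\partial F}{\partial Q(y)}=-\frac1{Q(y)}\sum_iw_iR_{\alpha_i}(P_i,Q)(y)$$
is the same for all $y\in S$. Multiplying by $Q(y)$ and summing shows that its value is $-1$. This is the fixed-point equation, and multiplying that equation by $q(x)$ gives (2) at $xy$.

Finally, if $r^i(x)>0$ and $P_i(y)>0$, then $y\in S$, so $Q(y)>0$ and $r^i(xy)>0$. The last claim follows by induction. ∎

**Lemma A.2.** *Let $q$ be constructed as in Section 2.3. Fix an expert with LM $p$, order $\alpha$ and prior weight $\mu$. For every $T$,*
$$\mathbb E_p\exp\Big(\frac1\alpha\sum_{t=1}^TC_\alpha(p_t,q_t)\Big)\le\mu^{-(1-\alpha)/\alpha}.$$
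*Hence $\sum_{t\le T}C_\alpha(p_t,q_t)\le(1-\alpha)\log(1/\mu)+\alpha L$ with probability at least $1-\delta$.*

*Proof.* Let $r$ be this expert's auxiliary LM, and fix $x\in\mathcal V^T$ with $p(x)>0$. By Lemma A.1 the expert has positive weight at every prefix of $x$, so
$$r(x)=p(x)^\alpha q(x)^{1-\alpha}\exp\Big(\sum_tC_\alpha(p_t,q_t)\Big).$$
Raise this to the power $1/\alpha$, and use $q(x)\ge\mu r(x)$ from (2):
$$p(x)\exp\Big(\frac1\alpha\sum_tC_\alpha(p_t,q_t)\Big)=r(x)\Big(\frac{r(x)}{q(x)}\Big)^{(1-\alpha)/\alpha}\le r(x)\,\mu^{-(1-\alpha)/\alpha}.$$
Summing over $x$ proves the first claim. Markov's inequality gives the second. ∎

**Lemma A.3.** *The maximum defining $\Phi$ is attained, and the following hold.*

*(i) $\Phi$ is nondecreasing in each argument, jointly concave, and strictly less than $2$.*

*(ii) The bounds (1) hold, and $\Phi(a,b)\ge2(1-e^{-\max(a,b)})$.*

*(iii) $\Phi(a+\sigma,b+\sigma)\le\Phi(a,b)+2\sqrt{2\sigma}$ for $\sigma>0$.*

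*(iv) $\|P-Q\|_1\le\Phi(\operatorname{KL}(R\|Q),\operatorname{KL}(R\|P))$ whenever both divergences are finite.*

*Proof.* The function $\operatorname{kl}$ is lower semicontinuous and jointly convex. This gives attainment and concavity, and monotonicity is immediate. No $v$ has both $\operatorname{kl}(v\|0)$ and $\operatorname{kl}(v\|1)$ finite, so $\Phi<2$.

For (ii), Pinsker's inequality $2|v-s|\le\sqrt{2\operatorname{kl}(v\|s)}$ gives the upper bound in (1). For the lower bound, take $v=1/2$ and use $\operatorname{kl}(\frac12\|\frac{1\pm x}2)=-\frac12\log(1-x^2)$. For the last bound, take $(s,v,u)=(e^{-a},1,1)$ or $(0,0,1-e^{-b})$.

For (iii), let $(s,v,u)$ be optimal at $(a+\sigma,b+\sigma)$, and put $s'=v+\frac a{a+\sigma}(s-v)$. Convexity gives $\operatorname{kl}(v\|s')\le a$. Pinsker's inequality gives
$$2|s-s'|\le\frac\sigma{a+\sigma}\sqrt{2(a+\sigma)}\le\sqrt{2\sigma}.$$
Moving $u$ toward $v$ in the same way yields a triple feasible at $(a,b)$.

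For (iv), let $A=\{y:P(y)>Q(y)\}$. By data processing, the triple $(Q(A),R(A),P(A))$ is feasible, and $\|P-Q\|_1=2(P(A)-Q(A))$. ∎

**Lemma A.4.** *For all $a,b>0$ there is an order $\alpha\in(0,1)$ such that, for any distributions $P_1,Q_1,\dots,P_T,Q_T$,*
$$\frac1T\sum_tC_\alpha(P_t,Q_t)\le(1-\alpha)a+\alpha b\quad\Longrightarrow\quad\frac1T\sum_t\|P_t-Q_t\|_1\le\Phi(a,b).$$

*Proof.* The concave function $\Phi$ has a supergradient $(g_1,g_2)$ at the interior point $(a,b)$. Both coordinates are positive, because $\Phi(a,b)<2$ while $\Phi$ tends to $2$ as either argument grows. Put $g=g_1+g_2$ and $\alpha=g_2/g$.

Suppose $C_\alpha(P,Q)$ is finite, and let $R=R_\alpha(P,Q)$. On the support of $R$ we have $(1-\alpha)\log\frac RQ+\alpha\log\frac RP=C_\alpha(P,Q)$. Averaging under $R$ gives
$$C_\alpha(P,Q)=(1-\alpha)\operatorname{KL}(R\|Q)+\alpha\operatorname{KL}(R\|P).$$
By Lemma A.3(iv) and the supergradient inequality,
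$$\|P-Q\|_1\le\Phi(a,b)+g\big(C_\alpha(P,Q)-(1-\alpha)a-\alpha b\big).$$
Average this inequality over $t$. ∎

## Appendix B. Lower Bound Proof

Throughout, $\eta=\log\log d/\log d$, and $[m]=\{1,\dots,m\}$. We take $d$ larger than an absolute constant that does not depend on $T$ or $\delta$.

**Proof of Theorem 2.2.**

*Short contexts.* Suppose $T\le d$, and let $p$ begin deterministically with $1,2,\dots,d$. At step $t$, a lexinvariant LM gives equal probability to the $d-t+1$ unseen symbols. Its error is therefore at least $2(1-\frac1{d-t+1})$. These bounds decrease with $t$, so their average over $t\le T$ is at least their average over $t\le d$. That average is at least $2(1-\frac{1+\log d}d)\ge2(1-\eta)$. Since $\Phi<2$, both parts follow.

*Parameters.* From now on, $T>d$. Put
$$k=\min\{d,\lceil\eta T\rceil\},\quad N=\frac{d!}{(d-k)!},\quad K=\log N,\quad m=\lceil1/\eta\rceil,\quad\tau=\eta/m .$$
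Then $m\le\eta d\le k\le2\eta T$, and $K\ge\frac kdH\ge k\log(d/e)\ge d$. For all $x,y\ge0$,
$$\Phi(K/T+x,\,y)\ge(1-\eta)\,\Phi(H/T+x,\,y). \tag{5}$$
Indeed, if $k=d$ then $K=H$. Otherwise $K/T\ge\eta\log(d/e)\ge\log\log d-1$, and Lemma A.3(ii) shows that the left side is at least $2(1-e/\log d)\ge2(1-\eta)$.

*Keyed languages.* Each part will choose numbers $s\le v\le u$ in $[\eta/2,1-\eta/2]$ with $ms$ an integer. Put $\Delta=2(u-s)$.

Let $A_1,\dots,A_m$ be the cyclic shifts of an interval of length $ms$ in $[m]$. Let $P_j$ spread mass $u$ uniformly on $A_j$ and mass $1-u$ uniformly on $[m]\setminus A_j$. Define $\hat P_j$ in the same way with $v$ in place of $u$, and let $U$ be uniform on $[m]$. Then
$$\frac1m\sum_jP_j=U,\qquad\|P_j-U\|_1=\Delta,\qquad\operatorname{KL}(\hat P_j\|P_j)=\operatorname{kl}(v\|u). \tag{6}$$

A *key* is a tuple $\theta=(\theta_1,\dots,\theta_k)$ of distinct tokens, so there are $N$ keys. A *keyed language* draws $\theta$ uniformly from a set $\Theta$ of keys and emits
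$$\theta_1,\dots,\theta_k,\ \theta_{z_1},\theta_{z_2},\dots$$
Here $z_t\in[m]$ is drawn from a distribution $G_\theta(\cdot\mid z_{<t})\in\{U,P_1,\dots,P_m\}$, selected by a deterministic rule. Let $\mathbb P$ be the law of $(\theta,z_1,\dots,z_{T-k})$. Let $\hat{\mathbb P}$ be the auxiliary law that uses the same selection rule but samples from $\hat P_j$ whenever the rule selects $P_j$.

By Lemma B.1, the error of a lexinvariant LM at position $k+t$ is $\|G_\theta(\cdot\mid z_{<t})-Q(\cdot\mid z_{<t})\|_1$, where $Q$ does not depend on $\theta$. Both parts will have $T\operatorname{kl}(v\|u)\le(1-\eta)L$. By Lemma B.3, it then suffices to show that the error is large with $\hat{\mathbb P}$-probability at least $1-3\eta^2$.

Our selection rules use *greedy splitting*. Given weighted items in a fixed order, place each into the currently lightest of $m$ groups, breaking ties by index. By induction, any two group weights differ by at most the largest item weight.

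*Part (a).* Take $(s,v,u)$ from Lemma B.2 at $(K/T,L/T)$. Put
$$B=\lceil\eta^{-4}\rceil,\qquad\kappa=K/B\ge\sqrt d,\qquad M=\lfloor e^\kappa\rfloor,\qquad n=\lfloor(T-k)/B\rfloor .$$
Choose $\Theta$ of size $M^B\le N$ and identify it with $[M]^B$. A key then consists of $B$ independent uniform subkeys.

Divide $z_1,\dots,z_{Bn}$ into $B$ blocks of length $n$. At each step of block $i$, let $w$ be the $\hat{\mathbb P}$-posterior of the $i$th subkey given the earlier symbols of that block. Split $[M]$ greedily according to $w$, and select $P_j$ if the subkey lies in group $j$. This defines the rule recursively. After the last block, select $U$. The blocks, together with their subkeys, are independent under $\hat{\mathbb P}$.

Let $f_j(Q)=\min\{\|P_j-Q\|_1,3\Delta\}$. Every distribution $Q$ on $\mathcal V$ satisfies
$$\frac1m\sum_jf_j(Q)\ge\Delta. \tag{7}$$
To see this, suppose first that some $\|P_j-Q\|_1$ exceeds $3\Delta$. The $P_j$ are within $2\Delta$ of each other, so every term is at least $\Delta$. Otherwise $f_j(Q)=\|P_j-Q\|_1\ge2(u-Q(A_j))$ for all $j$, and (7) follows from $\sum_jQ(A_j)\le ms$.

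Condition on the earlier blocks and their subkeys, and on the earlier symbols of the current block. Then $Q$ is fixed, and the current subkey has law $w$. If $\max w\le\tau$, every group has weight at least $1/m-\tau=(1-\eta)/m$. By (7), the expected capped error is then at least $(1-\eta)\Delta$. By Lemma B.4, the event $\max w\le\tau$ has probability at least $1-\eta$, and it is independent of the earlier blocks.

Let $Y_i\in[0,3\Delta]$ be the average capped error in block $i$. Given the earlier blocks and their subkeys, its mean is at least $(1-2\eta)\Delta$ and its variance is at most $9\Delta^2/4$. Martingale differences are orthogonal, so Chebyshev's inequality gives
$$\hat{\mathbb P}\Big[\frac1B\sum_iY_i<(1-3\eta)\Delta\Big]\le\frac9{4B\eta^2}\le3\eta^2 .$$
Also $Bn\ge T-k-B\ge(1-3\eta)T$. Outside the exceptional event, (5) therefore gives
$$\operatorname{Err}_T(p,q)\ge(1-3\eta)^2(1-2\eta)\,\Phi\Big(\frac KT,\frac LT\Big)\ge(1-9\eta)\,\Phi\Big(\frac HT,\frac LT\Big).$$
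Lemma B.3 completes part (a).

*Part (b).* Put $a=K/T$ and $b=L/T$, and take $(s,v_0,u)$ from Lemma B.2 at $(a+b,b)$. Let $v$ be the smallest point of $[s,v_0]$ with $\operatorname{kl}(v\|u)\le(1-\eta)b$. We claim that
$$\operatorname{kl}(v\|s)-\operatorname{kl}(v\|u)\le(1-\eta)a-\eta\Delta^2/8. \tag{8}$$
If $v=s$, the left side is at most $-\Delta^2/2$ by Pinsker's inequality. Otherwise $\operatorname{kl}(v\|u)=(1-\eta)b$, and the left side is at most
$$(1-2\eta)(a+b)-(1-\eta)b=(1-\eta)a-\eta(a+b).$$
Since $\Delta^2\le8(a+b)$ by (1), the claim follows.

Let $\Theta$ contain all $N$ keys, and call a fixed set of $\lceil\eta^2N\rceil$ of them *neutral*. At each step, call a key *light* if it is not neutral and its $\mathbb P$-posterior given $z_{<t}$ is at most $\tau$. Split the light keys greedily according to this posterior. A light key in group $j$ selects $P_j$, and every other key selects $U$.

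Let $\omega_j$ be the posterior weight of group $j$. By Lemma B.1 and (6), the prediction $Q$ of $p'$ satisfies
$$Q-U=\sum_j\omega_j(P_j-U)=\sum_j\big(\omega_j-\min_i\omega_i\big)(P_j-U).$$
Hence $\|Q-U\|_1\le m\tau\Delta=\eta\Delta$. So whenever the true key is light, $p'$ makes an error of at least $(1-\eta)\Delta$.

We now show that under $\hat{\mathbb P}$, a non-neutral true key is very likely to stay light. It starts light because $1/N\le\tau$. Let
$$\Lambda_t=\prod_{i\le t}\frac{G_\theta(z_i\mid z_{<i})}{U(z_i)} .$$
Neutral keys have likelihood ratio one, so the $\mathbb P$-posterior of $\theta$ after $t$ steps is at most $\Lambda_t/(\eta^2N)$.

While $\theta$ is light, the increment $\zeta$ of $\log\Lambda_t$ equals $\log\frac us$ with conditional $\hat{\mathbb P}$-probability $v$, and $\log\frac{1-u}{1-s}$ otherwise. Its mean is the left side of (8). Also $|\zeta|\le\Delta/\eta$, because $s,u\in[\eta/2,1-\eta/2]$. With $\lambda=\eta^3/4$, Hoeffding's lemma gives
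$$\hat{\mathbb E}\big[e^{\lambda(\zeta-(1-\eta)a)}\,\big|\,\theta,\text{past}\big]\le\exp\Big(-\frac{\lambda\eta\Delta^2}8+\frac{\lambda^2\Delta^2}{2\eta^2}\Big)=1 .$$
Thus $\Lambda_t^\lambda e^{-\lambda t(1-\eta)a}$, stopped when $\theta$ first ceases to be light, is a nonnegative supermartingale starting at one. By Ville's maximal inequality, with probability at least $1-e^{-\eta^4K/8}$ we have
$$\log\Lambda_t\le t(1-\eta)a+\eta K/2\le(1-\eta/2)K$$
for all $t\le T-k$ up to and including the stopping time. On this event the posterior of $\theta$ at all those times is at most $\eta^{-2}e^{-\eta K/2}\le\tau$. So the stopping time is never reached.

The true key is therefore light throughout with $\hat{\mathbb P}$-probability at least $1-2\eta^2-e^{-\eta^4K/8}\ge1-3\eta^2$. In that case, by (5),
$$\operatorname{Err}_T(p,p')\ge(1-2\eta)(1-\eta)\Delta\ge(1-6\eta)\,\Phi\Big(\frac{H+L}T,\frac LT\Big).$$
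Lemma B.3 completes part (b). ∎

**Lemma B.1.** *Let $p$ be a keyed language and $q$ a lexinvariant LM. Put $Q(\cdot\mid z)=q(\cdot\mid1,\dots,k,z)$. The error of $q$ at position $k+t$ is $\|G_\theta(\cdot\mid z_{<t})-Q(\cdot\mid z_{<t})\|_1$. If $q=p'$, then*
$$Q(\cdot\mid z)=\sum_{\theta\in\Theta}\mathbb P(\theta\mid z)\,G_\theta(\cdot\mid z).$$

*Proof.* Choose a permutation $\pi$ with $\pi(i)=\theta_i$ for $i\le k$. The observed context is the image under $\pi$ of $(1,\dots,k,z_{<t})$. The predictions of $p$ and $q$ there are the images under $\pi$ of $G_\theta$ and $Q$. Relabeling preserves $L_1$ distance, which proves the first claim.

Each key extends to exactly $(d-k)!$ permutations. Hence $p'(1,\dots,k,z)=\frac1N\sum_{\theta\in\Theta}\mathbb P(\theta,z)$, which is positive for every string $z$ over $[m]$. Taking ratios proves the second claim. ∎

**Lemma B.2.** *For all $a,b>0$ there are $s\le v\le u$ in $[\eta/2,1-\eta/2]$, with $ms$ an integer, such that*
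$$2(u-s)=(1-2\eta)\Phi(a,b),\quad\operatorname{kl}(v\|s)\le(1-2\eta)a,\quad\operatorname{kl}(v\|u)\le(1-2\eta)b .$$

*Proof.* Start with an optimal triple for $\Phi(a,b)$. Moving $v$ to the nearest point of $[s,u]$ increases neither divergence. Now apply the map $x\mapsto(1-2\eta)x+2\eta c$ to all three numbers, for some $c\in[1/4,3/4]$. The new numbers lie in $[\eta/2,1-\eta/2]$, the gap $u-s$ is multiplied by $1-2\eta$, and joint convexity gives the two divergence bounds. As $c$ varies, the new $s$ covers an interval of length $\eta\ge1/m$. So we can choose $c$ to make it a multiple of $1/m$. ∎

**Lemma B.3.** *Suppose $\delta\le1/2$ and $T\operatorname{kl}(v\|u)\le(1-\eta)L$. If $\hat{\mathbb P}(E)\ge1-3\eta^2$, then $\mathbb P(E)>\delta$.*

*Proof.* The chain rule and (6) give $\operatorname{KL}(\hat{\mathbb P}\|\mathbb P)\le(1-\eta)L$. Let $h$ be the binary entropy. By data processing,
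$$\hat{\mathbb P}(E)\log\frac1{\mathbb P(E)}\le(1-\eta)L+h(3\eta^2).$$
For large $d$ we have $h(3\eta^2)\le\frac\eta2\log2\le\frac\eta2L$. Hence
$$\log\frac1{\mathbb P(E)}\le\frac{1-\eta/2}{1-3\eta^2}\,L<L .\qquad∎$$

**Lemma B.4.** *In the construction of part (a), $\hat{\mathbb P}[\max w>\tau]\le\eta$ at every step of every block.*

*Proof.* Suppose $t\le n$ symbols of the block have been seen. Let $\Lambda$ be their likelihood under $\hat{\mathbb P}$ given the true subkey, divided by $m^{-t}$. Let $\bar\Lambda$ be the average of this ratio over all $M$ subkeys. The true subkey has posterior $w_{\rm true}=\Lambda/(M\bar\Lambda)$.

Whatever the past, each symbol lands in the selected set $A_j$ with probability $v$. So $\log\Lambda$ is a sum of $t$ i.i.d. variables, each equal to $\log\frac vs$ with probability $v$ and $\log\frac{1-v}{1-s}$ otherwise. Each has mean $\operatorname{kl}(v\|s)$. Since $x\log^2x\le(x-1)^2$ for $x>0$, each has second moment at most
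$$\frac{(v-s)^2}{s(1-s)}\le m\operatorname{kl}(v\|s),$$
where we used Pinsker's inequality and $s(1-s)\ge1/(2m)$. As $t\operatorname{kl}(v\|s)\le(1-2\eta)\kappa$, Chebyshev's inequality gives
$$\hat{\mathbb P}[\log\Lambda>(1-\eta)\kappa]\le\frac m{\eta^2\kappa}.$$

Next, $\bar\Lambda$ is the density of the observed symbols with respect to the uniform distribution. Hence $\hat{\mathbb P}[\bar\Lambda<e^{-\eta\kappa/2}]\le e^{-\eta\kappa/2}$.

Outside these two events, $M\ge e^\kappa/2$ gives $w_{\rm true}\le2e^{-\eta\kappa/2}\le\tau$. Since $\kappa\ge\sqrt d$, for large $d$ we obtain
$$\hat{\mathbb P}[w_{\rm true}>\tau]\le\frac m{\eta^2\kappa}+e^{-\eta\kappa/2}\le\eta\tau .$$

Finally, given the observed symbols, the true subkey has law $w$. So $\hat{\mathbb P}[w_{\rm true}>\tau]\ge\tau\,\hat{\mathbb P}[\max w>\tau]$, and the lemma follows. ∎
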